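# Learning hidden state embeddings from scalar time series: a stochastic Takens theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for state embedding and metastable clustering assume that the recorded time series is Markov. This paper treats a Markov process on an unknown manifold, of which a single unknown scalar function is recorded. We consider all diffeomorphisms perturbed by elliptic noise, including all elliptic diffusions sampled at a fixed lag, together with a class that contains almost every $C^s$ observable. Among these models, the law of three consecutive observations determines the manifold, the transition kernel and the observable up to a change of coordinates. This holds in every dimension and without reversibility. For reversible diffusions we prove a second reconstruction theorem, which covers an explicit open dense set of smooth observables and some one-bit observables. Both theorems allow additive measurement noise of unknown law. Finally, a kernel method learns the hidden eigenvalues and state embedding from one noiseless trajectory at rate $n^{-1/2}$, up to logarithmic factors.

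## 1 Introduction

Let $\{X_t\}$ be a Markov process with transition density $p(y|x)$. Sun, Duan, Gong and Wang [SDGW19] showed how to estimate a low-rank $p$ from a trajectory, embed the states in a low-dimensional space, and cluster them into metastable sets. Their guarantees require the data to be the Markov state itself, which measurements seldom are. Their own Atari experiment uses a hidden layer of a neural network, and nothing forces this function of the game state to be Markov. A single-molecule experiment often records just one distance.

We therefore suppose that $X_t$ moves on a $d$-dimensional manifold $M$ and that we observe
$$Y_t=F(X_t)+\xi_t\in\mathbb R. \tag{1}$$
The $\xi_t$ are i.i.d., independent of $X$, and possibly zero. The manifold, its dimension, the dynamics, the observable $F$ and the noise law are all unknown. Does the series still determine the hidden state space and its dynamics?

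For noiseless deterministic systems, Takens' theorem [Tak81] says yes: generically, $2d+1$ consecutive observations embed $M$. For random dynamics that mechanism fails, because even the entire record leaves $X_t$ spread over a level set of $F$. For functions of finite Markov chains the answer is in general no [BK57, Kie89]. We show that for elliptic noise on a manifold the answer is yes.

We prove three results.

1. *Reconstruction from three observations.* Theorems 1 and 2 show that, for almost every $C^s$ observable, the law of $(Y_0,Y_1,Y_2)$ determines $M$, $p$ and $F$ among models of the same kind. The process may be nonreversible, and the number three does not grow with $d$.
2. *Reconstruction from smooth or binary observables.* For reversible diffusions, Theorems 3 and 4 show that identification can fail only through a generalized symmetry. A condition on three derivatives of $F$ at one point excludes this. The true model is then a quotient of every reversible diffusion model that fits the data.
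3. *State embedding at a nearly parametric rate.* Theorem 5 estimates the eigenvalues of the hidden transition operator. It also learns features of $Y_{t+1}$ whose conditional means are the eigenfunctions at $X_t$. No finite rank is assumed.

To our knowledge, these are the first general theorems that recover an unknown manifold and nonlinear stochastic dynamics on it from a scalar series.

**Related Work.** With the state observed, [LP21, KVR26] estimate transition operators, and [Nic24, ABJN24] recover diffusivities from samples at a fixed lag. Identification results for latent dynamics such as [SC08, HLL+21] assume an injective observation map. Three observations identify finite hidden Markov models with full-rank transitions and linearly independent emissions [GCR16], and continuous latent variable models under completeness conditions [HS08]. Both results need distinct states to have distinct emission laws. In (1), a whole level set shares one emission law.

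Takens' theorem has prevalent and probabilistic versions for deterministic dynamics [SYC91, BGS20]. Its extension to stochastic forcing [SBDH03] gives an embedding that depends on the realized noise. Gross [Gro21] reconstructs a scenery on a torus from observations along a process of known law.

Our proofs borrow several ideas. Theorem 1 adapts the covering argument of [SYC91], and Theorem 2 uses logarithmic convexity [AN67]. The removal of measurement noise is due to [GLL20]. Theorem 4 uses Tataru's theorem [Tat95] in the manner of the boundary control method and its algebras of distance functions [BK92, BD14, KKL01]. Those works start from spatially resolved data on a known part of the manifold, which we do not have. Algorithm 1 combines the two-lag moments used for finite-rank models [HKZ12, SBS+10] with residual minimization as in [CT24].

**Notations.** Manifolds are smooth, connected, without boundary and of positive dimension. The process $X$ is stationary with law $\pi$. We write $Pu(x)=\mathbb E[u(X_{t+1})\mid X_t=x]$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dagger$ refer to $L^2(\pi)$, so $P^\dagger$ is the time-reversed transition operator. Sobolev spaces are denoted by $H^m$.

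Let $\mathcal H=H^1(\mathbb R)$ be the reproducing kernel Hilbert space of $K(y,z)=e^{-|y-z|}$, so that $\|g\|_\infty\le\|g\|_{\mathcal H}$. Primes mark the objects of a second model. The constants $c,C$ may depend on the models and change between lines.

## 2 Recovering the Hidden Process from Three Observations

We add noise to the setting of Takens' theorem.

**Assumption 1.** $M$ is compact, and $Pu=(e^{\tau L}u)\circ f$. Here $\tau>0$, $f$ is a smooth diffeomorphism of $M$, and $L$ is an elliptic diffusion generator with smooth coefficients.

One step applies $f$ and then runs the diffusion for time $\tau$. Taking $f=\mathrm{id}$ gives any sampled elliptic diffusion. Another example is $X_{t+1}=f(X_t)+\text{Gaussian noise}$ on a torus. Both $p$ and the density of $\pi$ are smooth and positive.

For a function $u$ on $M$, define
$$Ju=\int_M K(F(x),\cdot)\,u(x)\,\pi(dx)\in\mathcal H .$$
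This is the kernel mean embedding of the image of the measure $u\pi$ under $F$. We have $\|Ju\|_{\mathcal H}\le\|u\|_{L^1(\pi)}$, and the adjoint of $J$ is $g\mapsto g(F)$.

**Assumption 2.** $F$ is continuous and *resolving* of some order $m_0$, meaning that
$$\|u\|^2\le C\,\|Ju\|_{\mathcal H}\,\|u\|_{H^{m_0}}\qquad\text{for all }u\in H^{m_0}(M). \tag{2}$$

Replacing $\pi$ by another smooth positive density only changes $C$. So Assumption 2 is a property of $F$ alone and does not involve the dynamics.

**Theorem 1 (Almost every observable is resolving).** *Let $M$ be compact and let $s\ge1$ be an integer. There are $m_0=m_0(s,d)$ and a random function $Z$, whose law has compact support in $C^s(M)$, with the following property. For every $F_0\in C^s(M)$, the function $F_0+Z$ is almost surely resolving of order $m_0$.*

Thus resolving observables are prevalent in $C^s(M)$ in the sense of [HSY92], and in particular dense.

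**Theorem 2 (Stochastic Takens theorem).** *Let $(M,P,F)$ and $(M',P',F')$ satisfy Assumptions 1 and 2, with arbitrary dimensions and noise laws. Suppose that $(Y_0,Y_1,Y_2)$ and $(Y_0',Y_1',Y_2')$ have the same law. Then there are a smooth diffeomorphism $\phi:M'\to M$ and a constant $b$ such that*
$$F'=F\circ\phi+b,\qquad P'(u\circ\phi)=(Pu)\circ\phi\quad\text{for all }u\in L^2(\pi).$$
*Without measurement noise, $b=0$.*

We make three comments.

1. **What is recovered.** The ambiguities $\phi$ and $b$ are unavoidable. By the ergodic theorem, one infinite trajectory determines every coordinate-free feature of the hidden chain. This includes the topology of $M$, the spectral state embedding, and the metastable clusters computed from it.
2. **Why three observations suffice.** Pairs of observations reveal the space $J(C^\infty(M))$. Triples reveal the product $(Ju,Jw)\mapsto J(uw)$, because past and future are independent given the present state. The algebra $C^\infty(M)$ then determines $M$.
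3. **What is excluded.** Condition (2) uses the finite smoothness of $F$. When $d\ge2$, no $C^\infty$ observable satisfies it, since a nonzero smooth $u$ can integrate to zero on every level set. The next section handles such observables by another method.

## 3 Recovering Reversible Diffusions from Smooth or Binary Observables

**Assumption 3.** $M$ is a complete Riemannian manifold, $\pi=e^{-U}d\mathrm{vol}$ is a probability measure with $U$ smooth, and $P=e^{\tau L}$ with $L=\Delta-\nabla U\cdot\nabla$. The observable $F$ is bounded, Borel, and continuous at almost every point.

The metric is the inverse of the diffusion matrix, and it is unknown too. Assumption 3 covers all reversible elliptic diffusions on compact manifolds, as well as overdamped Langevin dynamics on $\mathbb R^d$.

Given a partition of $M$ into closed cells, call a function *basic* if it is constant on each cell. The partition is *equidistant* if $\operatorname{dist}(\cdot,E)$ is basic for every cell $E$. The orbits of a compact group of isometries are an example.

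For an open interval $I$, let $O_I$ be the interior of $F^{-1}(I)$. We call $F$ *asymmetric* if the partition into points is the only equidistant partition for which $\operatorname{dist}(\cdot,O_I)$ is basic whenever $O_I\ne\emptyset$. For continuous $F$, this says that $F$ is basic for no other equidistant partition.

**Theorem 3 (Criteria for asymmetry).** *Under Assumption 3, $F$ is asymmetric in each of the following cases.*

*(a) There is a point $x_*$ such that $\sup\{F(x):\operatorname{dist}(x,x_*)\ge\epsilon\}<F(x_*)$ for all $\epsilon>0$, and $F$ is $C^3$ near $x_*$. The Hessian at $x_*$ has $d$ distinct eigenvalues, and $\frac{d^3}{dt^3}F(\exp_{x_*}tv)|_{t=0}\ne0$ for each eigenvector $v$.*

*(b) $F$ is the indicator of a union of $d+1$ sufficiently small balls with distinct radii. Their centers $x_0,\dots,x_d$ lie in a geodesically convex ball, and the vectors $\exp_{x_0}^{-1}x_i$, $1\le i\le d$, form a basis.*

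On a compact manifold, condition (a) with a nondegenerate Hessian is stable under $C^3$ perturbations. It can be achieved by an arbitrarily small smooth change near a maximum point. Hence it holds on an open dense subset of $C^s(M)$ for $3\le s\le\infty$.

**Theorem 4 (Unique minimal diffusion).** *Let two models satisfy Assumption 3 with the same $\tau$ and arbitrary noise laws, and let $F$ be asymmetric. Suppose that the processes $\{Y_t\}$ and $\{Y_t'\}$ have the same law. Then there are a surjective Riemannian submersion $\phi:M'\to M$ and a constant $b$ such that*
$$\phi_*\pi'=\pi,\qquad F'=F\circ\phi+b\ \text{ a.e.},\qquad L'(u\circ\phi)=(Lu)\circ\phi\quad\text{for }u\in C_c^\infty(M).$$
*If $F'$ is also asymmetric, then $\phi$ is an isometry.*

The first conclusion asks for no genericity of the second model. By Theorem 3(b), one bit per step can determine the manifold, the diffusion matrix and the whole potential, including its wells far from the sensor.

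A coordinate on a flat torus is not asymmetric when $d\ge2$, but the potential can break the symmetry.

**Corollary (Observing one coordinate).** *Let both models be Langevin diffusions on standard flat tori, of any dimensions, with the first angle $x_1$ observed without noise at lag $\tau$. Put $Q=\frac14|\nabla U|^2-\frac12\Delta U$. If $\partial_1Q$ is asymmetric and the observed laws agree, the first conclusion of Theorem 4 holds.*

## 4 Learning State Embeddings from a Finite Trajectory

Leading eigenfunctions of $P$ give the state embedding used to find metastable sets, and the eigenvalues give the relaxation times. Treating $Y$ as Markov would estimate the compression of $P$ to functions of $F$, whose spectrum is generally different. We avoid this bias by comparing two lags. Scalars are complex in this section.

> **Algorithm 1: Learning the hidden state embedding**
>
> **Input:** $Y_1,\dots,Y_{n+2}$.
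>
> 1. Set $\gamma=n^{-1/2}\log n$ and $\hat C_kg=\frac1n\sum_{t=1}^n g(Y_{t+k})K(Y_t,\cdot)$ for $k=1,2$.
> 2. For $|z|\le1$, let $\hat g_z$ attain
> $$\hat\rho(z)^2=\min\Big\{\|(\hat C_2-z\hat C_1)g\|_{\mathcal H}^2+\gamma^2\|g\|_{\mathcal H}^2:\ \|\hat C_1g\|_{\mathcal H}=1\Big\}.$$
>
> **Output:** $\hat\rho$, the features $\hat g_z$, and $\hat\Sigma=\{z:\hat\rho(z)\le n^{-1/3}\}$.

For each $z$, step 2 is a generalized eigenvalue problem on the span of the $K(Y_t,\cdot)$. The algorithm uses no knowledge of $M$, $d$ or $F$.

**Theorem 5 (Error of the learned embedding).** *Let Assumptions 1 and 2 hold, with $\xi_t=0$. The following statements hold almost surely.*

*(a) $\hat\Sigma\cup\{0\}$ converges to the spectrum of $P$ in Hausdorff distance.*

*(b) Let $\mu\ne0$ be a semisimple eigenvalue. Let $D$ be a compact subset of the closed unit disc that meets the spectrum exactly at $\mu$. Let $\hat\mu$ minimize $\hat\rho$ over $D$, and put $\hat g=\hat g_{\hat\mu}$ and $\hat u=P\hat g(F)$. For all large $n$,*
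$$|\hat\mu-\mu|+\operatorname{dist}_{L^2(\pi)}\Big(\frac{\hat u}{\|\hat u\|},\ \ker(P-\mu)\Big)\le C\,\frac{(\log n)^{m_0+1}}{\sqrt n}.$$

*(c) Suppose $P=P^\dagger$. Let $\mu_1,\mu_2,\mu_3$ be simple eigenvalues, not necessarily distinct, with real unit eigenfunctions $e_i$. Apply (b) with real sets $D$ and real features $\hat g_i$. Rescale so that $\langle\hat g_i,\hat C_2\hat g_i\rangle_{\mathcal H}=1$, and choose signs so that $\langle\hat u_i,e_i\rangle\ge0$. Then, for every $q$,*
$$\frac{\hat\mu_2}{n}\sum_{t=1}^n\hat g_1(Y_t)\hat g_2(Y_{t+1})\hat g_3(Y_{t+2})=\int e_1e_2e_3\,d\pi+O\big((\log n)^{-q}\big).$$

By (b), on fresh data $\hat g(Y_{t+1})$ is an almost unbiased measurement of an embedding coordinate of $X_t$. Part (c) estimates the coefficients of $e_ie_j$ in the eigenbasis. When the spectrum is simple, these form the multiplication table of the algebra from which Theorem 2 recovers $M$.

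**Summary and Future Work.** A scalar series generically determines the hidden state space and dynamics, and its slow modes can be learned almost at the parametric rate. Several questions remain open. Theorem 2 compares only models with resolving observables, and Theorem 4 needs reversibility, so nonreversible dynamics with a $C^\infty$ observable are not covered. Theorem 5 excludes measurement noise, and its constants may be very large. We prove no convergence rate for $M$ as a metric space or for the clusters.

# Appendices

## A Proofs for Section 2

### A.1 Technical Lemmas

In Lemmas 1–4, Assumptions 1 and 2 hold and $T$ is either $P$ or $P^\dagger$. Both are contractions on $L^2(\pi)$. Both have the form $T=e^AB$, where $B$ is bounded and invertible on $L^2(\pi)$, and $A$ is a second-order operator with smooth real coefficients and positive definite leading matrix. Indeed, with $B_fu=u\circ f$,
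$$P=e^{\tau B_fLB_f^{-1}}B_f,\qquad P^\dagger=e^{\tau L^\dagger}B_f^\dagger .$$

We use the standard smoothing bound $\|e^{tA}w\|_{H^m}\le Ct^{-m/2}\|w\|$ for $0<t\le1$. We work with real functions. Lemmas 2 and 3 extend to complex ones by taking real and imaginary parts.

**Lemma 1 (Logarithmic convexity).** *For any such $A$ there is $\kappa>0$ such that, with $\vartheta(t)=(e^{\kappa t}-1)/(e^\kappa-1)$,*
$$\|e^{tA}w\|\le C\|w\|^{1-\vartheta(t)}\|e^Aw\|^{\vartheta(t)},\qquad 0\le t\le1.$$
*In particular, $T$ is injective.*

*Proof.* Write $A=S+R$, where $S\le-I$ is self-adjoint with the same leading part as $A$, and $R$ has order one. Then $\|Ru\|^2\le C\langle-Su,u\rangle$. Integration by parts gives $|\langle Ru,u\rangle|\le C\|u\|^2$.

By density we may take $w\ne0$ smooth. Put $u=e^{tA}w$ and $N=\langle-Su,u\rangle/\|u\|^2$. Since $(S+N)u\perp u$,
$$\frac{dN}{dt}=-2\,\frac{\|(S+N)u\|^2+\langle(S+N)u,Ru\rangle}{\|u\|^2}\le\frac{\|Ru\|^2}{2\|u\|^2}\le\kappa N.$$
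Also $\frac d{dt}\log\|u\|=-N+O(1)$, so $u$ never becomes zero. As $e^{-\kappa t}N$ is nonincreasing, $\int_0^tN\ge\vartheta(t)\int_0^1N$. Integrating the equation for $\log\|u\|$ gives the claim. ∎

**Lemma 2 (Stability).** *For each $m\ge0$ there is $C$ such that, for all $\ell\ge1$ and $w\in L^2(\pi)$,*
$$\|Tw\|_{H^m}\le C\ell^{(m+m_0)/2}\|JTw\|_{\mathcal H}+Ce^{-\ell}\|w\|.$$

*Proof.* Let $\|w\|=1$ and $\sigma=\|Tw\|\le1$. Take $\delta=c/\ell$ with $c$ so small that $\vartheta(1-\delta)\ge1-1/(4\ell)$. For each $k$, smoothing and Lemma 1 give
$$\|Tw\|_{H^k}\le C\delta^{-k/2}\|e^{(1-\delta)A}Bw\|\le C\ell^{k/2}\sigma^{1-1/(4\ell)}.$$
If $\sigma\le e^{-2\ell}$, the right side is at most $Ce^{-\ell}$. Otherwise it is at most $C\ell^{k/2}\sigma$. In that case (2) and the bound for $k=m_0$ yield $\sigma\le C\ell^{m_0/2}\|JTw\|_{\mathcal H}$. The bound for $k=m$ finishes the proof. ∎

**Lemma 3 (Approximation).**

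*(a) For $\|w\|\le1$ and $\ell\ge1$, there is $g$ with $\|g\|_{\mathcal H}\le C\ell^{m_0/2}$ and $\|Tw-Tg(F)\|\le Ce^{-\ell}$.*

*(b) Fix $u\in C^\infty(M)$ and an integer $q\ge1$. For each $0<t\le1$, there is $g$ with $\|g\|_{\mathcal H}\le e^{C/t^2}$ and $\|u-Tg(F)\|\le Ct^q$.*

*Proof.* The set $\{h+Tg(F):\|h\|\le\alpha,\ \|g\|_{\mathcal H}\le\beta\}$ is convex and weakly compact. By separation, it contains $u$ provided that
$$\langle u,v\rangle\le\alpha+\beta\|JT^\dagger v\|_{\mathcal H}\qquad\text{whenever }\|v\|=1. \tag{3}$$
For (a), use $\langle Tw,v\rangle\le\|T^\dagger v\|$ and apply Lemma 2 to $T^\dagger$ with $m=0$.

For (b), the binomial formula gives $u=(I-e^{tA})^qu+e^{tA}u_t$ with $\|u_t\|\le C$. The first term has norm at most $Ct^q\|A^qu\|$. Since $T^\dagger=B^\dagger e^{A^\dagger}$ and $\vartheta(t)\ge ct$ for some $c\in(0,1]$, Lemma 1 for $A^\dagger$ gives
$$\langle u,v\rangle\le Ct^q+C\|e^{tA^\dagger}v\|\le Ct^q+C\|T^\dagger v\|^{ct}.$$
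Comparing $\|T^\dagger v\|$ with $e^{-1/(ct^2)}$ shows that
$$\|T^\dagger v\|^{ct}\le e^{-1/t}+e^{1/(ct^2)}\|T^\dagger v\|.$$
Now Lemma 2 with $\ell=2/(ct^2)$ gives (3) with $\alpha=Ct^q$ and $\beta=e^{C/t^2}$. ∎

**Lemma 4 (Transfer between models).** *Let a second model satisfy Assumptions 1 and 2, and let $T'$ correspond to $T$. Suppose $JTg(F)=J'T'g(F')$ for all $g\in\mathcal H$. Then for every $u\in C^\infty(M)$ there is a unique $u'\in C^\infty(M')$ with $J'u'=Ju$. Moreover, there are $g_k\in\mathcal H$ such that $Tg_k(F)\to u$ and $T'g_k(F')\to u'$ in $L^2$.*

*Proof.* Fix an integer $m\ge m_0'$ and an integer $q\ge m+m_0'+1$. Let $g_k$ come from Lemma 3(b) with $t=2^{-k}$, and put $h_k=g_{k+1}-g_k$. For some $C_1$,
$$\|h_k(F')\|_{L^2(\pi')}\le e^{C_14^k},\qquad\|J'T'h_k(F')\|_{\mathcal H}=\|JTh_k(F)\|_{\mathcal H}\le C2^{-kq}.$$
Apply Lemma 2 in the second model with $\ell=(C_1+1)4^k$. It gives
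$$\|T'h_k(F')\|_{H^m}\le C2^{k(m+m_0'-q)}+Ce^{-4^k}\le C2^{-k}.$$
So $T'g_k(F')$ converges in $H^m(M')$, and its limit $u'$ satisfies $J'u'=Ju$. By (2), $J'$ is injective on $H^{m_0'}$. Hence $u'$ is unique and independent of $m$, and therefore smooth. ∎

The last lemma follows the argument of [GLL20].

**Lemma 5 (Removing the noise).** *Let two models satisfy Assumptions 1 and 2, or let both satisfy Assumption 3. Suppose $(Y_0,\dots,Y_k)$ and $(Y_0',\dots,Y_k')$ have the same law, where $k\ge1$. Put $b=\mathbb EF'(X_0')-\mathbb EF(X_0)$. Then $(F(X_t)+b)_{t=0}^k$ and $(F'(X_t'))_{t=0}^k$ have the same law.*

*Proof.* The functions $\psi(z)=\mathbb Ee^{izF(X_0)}$ and $\Psi(z,w)=\mathbb Ee^{izF(X_0)+iwF(X_1)}$ are entire of exponential type. The characteristic functions of the noises are nonzero near the origin. Cancelling them and continuing analytically gives
$$\Psi(z,w)\psi'(z)\psi'(w)=\Psi'(z,w)\psi(z)\psi(w)\qquad\text{on }\mathbb C^2. \tag{4}$$

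For no $z$ does $\Psi(z,\cdot)$ vanish identically. Under Assumptions 1 and 2, this would give $JP^\dagger e^{izF}=0$, contradicting (2) and Lemma 1. Under Assumption 3, $\Psi(z,-\bar z)=\|e^{\tau L/2}e^{izF}\|^2>0$. The same holds for $\Psi'$.

Given $z_0$, choose $w$ with $\Psi(z_0,w)\Psi'(z_0,w)\psi(w)\psi'(w)\ne0$. By (4), $\psi$ and $\psi'$ vanish to the same order at $z_0$. Hadamard's factorization theorem then gives $\psi'(z)=e^{ibz}\psi(z)$.

It follows that $\xi_t$ and $\xi_t'+b$ have equal characteristic functions near zero. The same is then true of the two vectors in the statement. These vectors are bounded, so their laws agree. ∎

### A.2 Proof of Theorem 1

Fix a Riemannian metric of total volume one. We may take $\pi$ to be its volume measure.

For large $k$, put $r_k=2^{-k}$ and choose a maximal $2r_k$-separated set $\{x_{k\nu}\}_\nu$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
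$$\psi_{k\nu}=\chi\big(\operatorname{dist}(\cdot,x_{k\nu})/r_k\big),\qquad Z=\sum_kr_k^{s+1}\sum_\nu\zeta_{k\nu}\psi_{k\nu},$$
where the $\zeta_{k\nu}$ are independent and uniform on $[-1,1]$.

The balls $B(x_{k\nu},r_k)$ of one level are disjoint, so level $k$ has $C^s$ norm $O(r_k)$. Hence the law of $Z$ has compact support. Also $F=F_0+Z$ has a deterministic $C^1$ bound, which persists if one level is deleted.

Let $\lambda=2^j$ be large. Let $E_\lambda$ be the span of the eigenfunctions of $-\Delta$ with eigenvalue at most $\lambda^2$. Its dimension is $N\le C\lambda^d$ by Weyl's law. Set
$$R=\lambda^{-d-2},\qquad\delta=R^{s+d+2},\qquad r=\delta R,\qquad\epsilon=r^{2s+2d+3}.$$
Let $G$ be $F$ with the level of radius $r$ deleted.

*Step 1: $G$ oscillates on every ball of the level of radius $R$.* Fix a radial geodesic in each such ball. The difference of $G$ between its endpoints is $R^{s+1}\zeta$ plus an independent term, where $\zeta$ is the coefficient of that ball. Its absolute value is below $\delta$ with probability at most $\delta R^{-s-1}=R^{d+1}$. There are $O(R^{-d})$ balls. So, outside an event of probability $CR$, all these differences have absolute value at least $\delta$. Condition on such a $G$.

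*Step 2: one function.* Fix a unit vector $w\in E_\lambda$. Then $\max|w|\ge1$, and $\|\nabla w\|_\infty\le C\lambda^{d+1}$ by Sobolev embedding. Hence $w$ has constant sign and $|w|\ge\frac12$ on one of the balls in Step 1.

On the initial piece of length $R-3r$ of its geodesic, $G$ varies by at least $\delta/2$. Choose $2N$ points there whose $G$-values are $\delta/(4N)$ apart. Within distance $2r$ of each point, choose a center of the level of radius $r$. Denote the corresponding bumps and coefficients by $\psi_l,\zeta_l$. Then $|\int\psi_lw\,d\pi|\ge cr^d$.

On the support of $\psi_l$, the function $F$ stays within $Cr$ of the $l$th chosen value, whatever the deleted coefficients are. Since $\delta/(Nr)\to\infty$, these ranges lie in disjoint intervals $I_l$ determined by $G$ and $w$.

Let $g_l(y)$ be the point of $I_l$ nearest to $y$, multiplied by a fixed smooth cutoff equal to one on all possible values of $F$. Then $\|g_l\|_{\mathcal H}\le C$. Condition also on all coefficients other than $\zeta_1,\dots,\zeta_{2N}$. We have $g_l(F)=F$ on the $l$th chosen ball, while on the other chosen balls $g_l(F)$ is a fixed constant. Therefore
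$$\langle Jw,g_l\rangle_{\mathcal H}=\text{const}+\zeta_l\,r^{s+1}\int\psi_lw\,d\pi .$$
Independence gives
$$\mathbb P\big(\|Jw\|_{\mathcal H}\le2\epsilon\mid G\big)\le\big(C\epsilon\,r^{-s-d-1}\big)^{2N}.$$

*Step 3: all functions.* The unit sphere of $E_\lambda$ has an $\epsilon$-net with at most $(3/\epsilon)^N$ points, and $J$ is a contraction. So the conditional probability that $\|Jw\|_{\mathcal H}\le\epsilon$ for some unit $w\in E_\lambda$ is at most $(Cr)^N\le Cr$.

The failure probabilities are summable in $j$, and $\epsilon=\lambda^{-a}$ for some $a=a(s,d)$. The spaces $E_\lambda$ are nested. By the Borel–Cantelli lemma, there is almost surely a finite $C$ such that $\|w\|\le C\lambda^a\|Jw\|_{\mathcal H}$ for all $\lambda\ge1$ and $w\in E_\lambda$. Projecting $u\in H^{2a}$ onto $E_\lambda$ gives
$$\|u\|\le C\lambda^a\|Ju\|_{\mathcal H}+C\lambda^{-a}\|u\|_{H^{2a}}.$$
Choose $\lambda^{2a}=\|u\|_{H^{2a}}/\|Ju\|_{\mathcal H}\ge1$, or let $\lambda\to\infty$ if $Ju=0$. This proves (2) with $m_0=2a$. ∎

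### A.3 Proof of Theorem 2

By Lemma 5, we may subtract $b$ from $F'$ and assume that there is no measurement noise. For bounded $g,h$, the Markov property gives
$$J\big(P^\dagger h(F)\cdot Pg(F)\big)=\mathbb E\big[h(Y_0)K(Y_1,\cdot)g(Y_2)\big]=J'\big(P'^\dagger h(F')\cdot P'g(F')\big). \tag{5}$$

Taking $h=1$ or $g=1$ verifies the hypothesis of Lemma 4 for both $P$ and $P^\dagger$. Define $V:C^\infty(M)\to C^\infty(M')$ by $J'Vu=Ju$. This map is linear, and it is bijective because the two models can be exchanged.

Let $u,w$ be smooth. Lemma 4 provides $g_k,h_k$ such that, in $L^2$,
$$Pg_k(F)\to u,\quad P'g_k(F')\to Vu,\quad P^\dagger h_k(F)\to w,\quad P'^\dagger h_k(F')\to Vw.$$
The products in (5) then converge in $L^1$. Thus $J(uw)=J'(Vu\cdot Vw)$, and injectivity of $J'$ on smooth functions gives
$$V(uw)=Vu\cdot Vw.$$

Every nonzero real multiplicative linear functional on $C^\infty(M)$ is evaluation at a point. Hence $Vu=u\circ\phi$ for a map $\phi:M'\to M$. This map is smooth because $u\circ\phi$ is smooth for every smooth $u$. The same reasoning for $V^{-1}$ shows that $\phi$ is a diffeomorphism.

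Pairing $Ju=J'Vu$ with $g\in\mathcal H$ gives
$$\int g(F)\,u\,d\pi=\int g(F')\,(u\circ\phi)\,d\pi'.$$
Choosing $g=1$ on the ranges of both observables gives $\phi_*\pi'=\pi$. Choosing $g(y)=y$ there gives $F'=F\circ\phi$.

Now identify the manifolds through $\phi$, so that $J=J'$. By (5) and (2), $Pg(F)=P'g(F)$ for all $g\in\mathcal H$. Taking adjoints gives $JP^\dagger=JP'^\dagger$. Both $P^\dagger$ and $P'^\dagger$ take values in smooth functions, so (2) gives $P^\dagger=P'^\dagger$. ∎

## B Proofs for Section 3

### B.1 Technical Lemmas

Under Assumption 3, $L$ is essentially self-adjoint on $C_c^\infty(M)$, and closed balls are compact. For an open set $O$, put $O^t=\{x:\operatorname{dist}(x,O)<t\}$. We identify bounded functions with multiplication operators.

We use the following unique continuation theorem [Tat95, KKL01]. *If a smooth solution of $\partial_\sigma^2w=Lw$ on $\mathbb R\times M$ vanishes on $(-t,t)\times O$, then it vanishes wherever $|\sigma|+\operatorname{dist}(x,O)<t$.* Conjugation by $e^{-U/2}$ puts $L$ in the form $\Delta-Q$ treated in [KKL01].

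**Lemma 6.** *Let $O$ be open and nonempty, let $t>0$, and put*
$$W=\int_{-t}^t\cos(\sigma\sqrt{-L})\,\mathbf 1_O\cos(\sigma\sqrt{-L})\,d\sigma.$$
*Then the spectral projection $\mathbf 1_{(0,\infty)}(W)$ equals $\mathbf 1_{O^t}$.*

*Proof.* The operator $W$ is nonnegative. We have $Wu=0$ exactly when the wave $\cos(\sigma\sqrt{-L})u$ vanishes on $(-t,t)\times O$. If $u=0$ on $O^t$, this holds by finite propagation speed.

Conversely, suppose the wave vanishes there, and mollify it in time at scale $\epsilon$. The result is smooth by the spectral theorem and elliptic regularity. By unique continuation, its value at time zero vanishes on $O^{t-\epsilon}$. Letting $\epsilon\to0$ gives $u=0$ on $O^t$. So $W$ and $\mathbf 1_{O^t}$ have the same kernel. ∎

**Lemma 7.** *Fix an equidistant partition.*

*(a) If $h$ is basic, so is $x\mapsto\sup_{B(x,\epsilon)}h$. If $h_1,h_2$ are smooth and basic on an open union of cells, so is $\nabla h_1\cdot\nabla h_2$.*

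*(b) If every point of some open ball is a cell, then all cells are points.*

*Proof.* (a) If $x,y$ share a cell, then $B(x,\epsilon)$ and $B(y,\epsilon)$ meet the same cells. This proves the first claim. For smooth $h$ we have $|\nabla h|(x)=\lim_{\epsilon\to0}\epsilon^{-1}(\sup_{B(x,\epsilon)}h-h(x))$. Polarization gives the second claim.

(b) Let $x_0$ be the center of the ball, and let $y\ne x_0$ share a cell with $z$. Choose $x\ne x_0$ in the ball on a minimizing geodesic from $x_0$ to $y$. The distances to $x_0$ and to $x$ are basic, so
$$\operatorname{dist}(x_0,z)=\operatorname{dist}(x_0,y)=\operatorname{dist}(x_0,x)+\operatorname{dist}(x,z).$$
The segment from $x_0$ to $x$, followed by a minimizing segment to $z$, is therefore a geodesic. It has the same initial segment and length as the geodesic to $y$. Hence $z=y$. ∎

### B.2 Proof of Theorem 3

Fix an equidistant partition for which the functions $\operatorname{dist}(\cdot,O_I)$ are basic.

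(a) As $I$ shrinks to $F(x_*)$, the set $O_I$ shrinks to $x_*$. So $\operatorname{dist}(\cdot,x_*)$ is basic, and a small ball $B$ about $x_*$ is a union of cells.

The function $F$ is basic on $B$. Indeed, if $x,y\in B$ share a cell and $F(x)\in I$, then $\operatorname{dist}(y,O_I)=0$, so $F(y)\in\bar I$.

Use normal coordinates on $B$ that diagonalize the Hessian, with eigenvalues $\kappa_i$. We first prove a version of the homothety lemma from the theory of Riemannian foliations. Let $v,w$ share a cell, let $r=|v|=|w|>0$, and let $0<t<1$. The cell of $tv$ lies on the sphere of radius $tr$. Its distance from $v$, and hence from $w$, is $(1-t)r$. The only point of that sphere at this distance from $w$ is $tw$. So $tv$ and $tw$ share a cell.

Expanding in $t$ shows that the homogeneous Taylor terms of a basic function are basic, up to its order of differentiability. If $h_1,h_2$ are basic homogeneous polynomials, then $\sum_i\partial_ih_1\,\partial_ih_2$ is a Taylor term of the Riemannian product $\nabla h_1\cdot\nabla h_2$. By Lemma 7(a), it is basic.

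Starting from $|v|^2$ and the quadratic term of $F$, this operation shows that $\sum_i\kappa_i^kv_i^2$ is basic for every $k\ge0$. The $\kappa_i$ are distinct, so each $v_i^2$ is basic. Hence $D_i=v_i\partial_i$ preserves basic homogeneous polynomials.

Applying $D_i(D_i-1)(D_i-2)$ to the cubic term of $F$ gives a nonzero multiple of $v_i^3$. Thus every coordinate is basic on $B$, and Lemma 7(b) applies.

(b) Let $h$ be the distance to the interior of $\{F=0\}$, which is basic. On the $i$th ball, of radius $r_i$, it equals $r_i-\operatorname{dist}(\cdot,x_i)$. So $x_i$ is its only local maximum with value $r_i$. By Lemma 7(a), $\{x_i\}$ is a cell, and $\operatorname{dist}(\cdot,x_i)$ is basic.

Small balls about $x_0$ are therefore unions of cells. The distances to $x_1,\dots,x_d$ are basic coordinates on such a ball, and Lemma 7(b) applies again. ∎

### B.3 Proof of Theorem 4

By Lemma 5, assume that $b=0$ and that there is no measurement noise.

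*Step 1: an intertwining operator.* Let $\mathcal K\subset L^2(\pi)$ be the closed span of the vectors
$$h_0(F)Ph_1(F)\cdots Ph_k(F)\mathbf 1,$$
with $k\ge0$ and $h_i$ bounded and Borel. Since $P=P^\dagger$, the inner product of two such vectors is an expectation determined by the law of $Y$. Sending each vector to its primed version therefore defines an isometry $V:\mathcal K\to L^2(\pi')$. Extend it by zero on $\mathcal K^\perp$.

The space $\mathcal K$ is invariant under the self-adjoint operators $P$ and $F$, and so is its orthogonal complement. Hence
$$VP=P'V,\qquad VF=F'V,\qquad V\mathbf 1=\mathbf 1,\qquad V^\dagger\mathbf 1=\mathbf 1. \tag{6}$$
We will use that a bounded operator intertwining two self-adjoint operators also intertwines their bounded Borel functions.

*Step 2: distance functions are intertwined.* Let $\mathcal A$ be the algebra of bounded continuous real functions $h$ on $M$ such that $Vh=h'V$, as operators, for some bounded continuous real $h'$. By (6), $h'$ is the image of the vector $h$ under $V$. Moreover $h$ and $h'$ have equal moments, so they have equal laws and equal supremum norms. Thus $\mathcal A$ is uniformly closed.

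Call open sets $O\subset M$ and $O'\subset M'$ *matched* if $V\mathbf 1_O=\mathbf 1_{O'}V$. Matched sets have equal measure. The sets $\{h<\epsilon\}$ and $\{h'<\epsilon\}$ are matched for $h\in\mathcal A$. So are $O_I$ and $O_I'$, because they differ from $F^{-1}(I)$ and $F'^{-1}(I)$ by null sets.

Let $O,O'$ be matched and nonempty. The operator $\cos(\sigma\sqrt{-L})$ is a bounded Borel function of $P$. So $V$ intertwines the operators $W,W'$ of Lemma 6, and $O^t,O'^t$ are matched for every $t>0$. Integration gives
$$e^{-\operatorname{dist}(\cdot,O)}=\int_0^\infty e^{-t}\mathbf 1_{O^t}\,dt\in\mathcal A. \tag{7}$$

*Step 3: $\mathcal A$ separates points.* Put two points in the same cell if every function in $\mathcal A$ agrees on them. Let $E$ be a cell.

By the Lindelöf property, countably many functions in $\mathcal A$ have common zero set $E$. A weighted sum of their squares gives $h\in\mathcal A$ with $h\ge0$ and zero set $E$. By (7), $\operatorname{dist}(\cdot,\{h<\epsilon\})$ is basic. As $\epsilon\to0$ it converges to $\operatorname{dist}(\cdot,E)$, because closed balls are compact.

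The partition is therefore equidistant. By (7), each $\operatorname{dist}(\cdot,O_I)$ is basic. Asymmetry forces the cells to be points.

*Step 4: the map $\phi$.* By the Lindelöf property again, a countable subset of $\mathcal A$ separates points, so it generates the Borel sets. The functional monotone class theorem shows that $\mathcal A$ is dense in $L^2(\pi)$. After truncation, approximants of a bounded function can be taken to have the same bound. Passing to the limit gives, for bounded $u,w$,
$$V(uw)=Vu\cdot Vw,\qquad\|Vu\|_\infty\le\|u\|_\infty .$$

By (6), $V$ intertwines $L$ and $L'$. For $u\in C_c^\infty(M)$, the function $Vu$ lies in the domain of every power of $L'$, so it is smooth. The identity $2|\nabla u|^2=L(u^2)-2uLu$ then gives
$$|\nabla Vu|^2=V(|\nabla u|^2). \tag{8}$$

Completeness provides $\chi_k\in C_c^\infty(M)$ with $0\le\chi_k\le1$, $\chi_k\to1$ and $\|\nabla\chi_k\|_\infty\to0$. Then $V\chi_k\to1$ in $L^2$, and by (8) also at every point.

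So for each $x'\in M'$, the functional $u\mapsto Vu(x')$ on $C_c^\infty(M)$ is nonzero, multiplicative and bounded in the supremum norm. It extends to $C_0(M)$ and is evaluation at a point $\phi(x')$. Thus $Vu=u\circ\phi$, and $\phi$ is smooth.

By (8), $\phi$ is a Riemannian submersion. It is surjective because $M'$ is complete and $M$ is connected. The three stated identities follow from (6).

*Step 5: uniqueness.* Geodesics of $M$ lift horizontally to $M'$. Hence $\operatorname{dist}(x',\phi^{-1}E)=\operatorname{dist}(\phi(x'),E)$ for every nonempty $E\subset M$, and the fibers of $\phi$ form an equidistant partition.

The open sets $O_I'$ and $\phi^{-1}O_I$ agree almost everywhere, so they have the same closure. Thus $\operatorname{dist}(\cdot,O_I')$ is constant on fibers. If $F'$ is asymmetric, the fibers are points and $\phi$ is an isometry. ∎

### B.4 Proof of the Corollary

Construct $V$ as in Step 1. It intertwines $L$, so it maps smooth functions to smooth functions. It also intertwines multiplication by $e^{\pm ix_1}$. With $D=\partial_1-\frac12\partial_1U$, we have
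$$e^{-ix_1}Le^{ix_1}=L+2iD-1,$$
so $V$ intertwines $D$ and $D'$.

Since $L=e^{U/2}(\Delta-Q)e^{-U/2}$ and $D=e^{U/2}\partial_1e^{-U/2}$, the commutator $LD-DL$ is multiplication by $\partial_1Q$. Thus (6) also holds with $\partial_1Q,\partial_1Q'$ in place of $F,F'$. Steps 2–4 apply with this observable. ∎

## C Proof of Theorem 5

Put $\ell=\log n$ and $C_kg=JP^kg(F)$, so that $\mathbb E\hat C_k=C_k$.

The density $p$ is bounded below, so the chain is uniformly geometrically ergodic. Each summand of $\hat C_k$ has Hilbert–Schmidt norm one. Summing covariances gives $\mathbb E\|\hat C_k-C_k\|_{HS}^2\le C/n$.

Changing one state changes this norm by at most $C/n$. The bounded differences inequality for uniformly ergodic chains [Pau15] bounds the probability that the norm exceeds its mean by $t$ by $2e^{-cnt^2}$. Hence, almost surely for all large $n$,
$$\|\hat C_k-C_k\|_{HS}\le\gamma,\qquad k=1,2. \tag{9}$$
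The same argument applies to the average of $K(Y_t,\cdot)\otimes K(Y_{t+1},\cdot)\otimes K(Y_{t+2},\cdot)$. We work on this event.

*Eigenvalues have small residuals.* Let $Pe=\mu e$ with $\mu\ne0$ and $\|e\|=1$. Lemma 3(a) gives $g$ with $\|g\|_{\mathcal H}\le C\ell^{m_0/2}$ and $\|Pg(F)-e\|\le C/n$. Hence
$$\|(C_2-\mu C_1)g\|_{\mathcal H}\le C/n,\qquad\|C_1g-Je\|_{\mathcal H}\le C/n.$$
Since $e$ is smooth, $Je\ne0$. Using (9) and normalizing $g$, we obtain
$$\hat\rho(\mu)\le C\gamma\,\ell^{m_0/2}. \tag{10}$$

*Small residuals give approximate eigenfunctions.* Suppose $r=\hat\rho(z)\le\frac12$. Put $g=\hat g_z$ and $u=Pg(F)$. Then $\gamma\|g\|_{\mathcal H}\le r$, and (9) gives
$$\|u\|\ge\|C_1g\|_{\mathcal H}\ge\tfrac12,\qquad\|J(P-z)u\|_{\mathcal H}=\|(C_2-zC_1)g\|_{\mathcal H}\le3r.$$
Now $(P-z)u=Pw$, where $w=(P-z)g(F)$ has norm at most $2r/\gamma$. Lemma 2 with $m=0$ yields
$$\|(P-z)u\|\le C\ell^{m_0/2}\,\hat\rho(z)\,\|u\|. \tag{11}$$

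*Proof of (a).* By (10), each nonzero eigenvalue eventually belongs to $\hat\Sigma$. Outside any neighborhood of the spectrum the resolvent is bounded, so (11) eventually excludes all such points from $\hat\Sigma$. Since $P$ is compact, its spectrum consists of zero and eigenvalues that can accumulate only at zero. This proves (a).

*Proof of (b).* Put $v=\hat u/\|\hat u\|$ and $\eta=\gamma\ell^{m_0}$. Since $\hat\rho(\hat\mu)\le\hat\rho(\mu)$, (10) and (11) give $\|(P-\hat\mu)v\|\le C\eta$.

Let $\Pi$ be the Riesz projection at $\mu$. On $\ker\Pi$, the inverses of $P-z$ are bounded uniformly over $z\in D$. Thus $\|v-\Pi v\|\le C\eta$. By semisimplicity, $\Pi v\in\ker(P-\mu)$ and $\Pi(P-\hat\mu)v=(\mu-\hat\mu)\Pi v$. Hence $|\hat\mu-\mu|\le C\eta$.

*Proof of (c).* Before rescaling, (10) gives $\|\hat g_i\|_{\mathcal H}\le C\ell^{m_0/2}$, and $\|\hat u_i\|\ge\frac12$. Since $P=P^\dagger$,
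$$\langle\hat g_i,\hat C_2\hat g_i\rangle_{\mathcal H}=\|\hat u_i\|^2+O(\eta).$$
After rescaling, the bound on $\hat g_i$ therefore persists, and (b) gives $\|\hat u_i-e_i\|\le C\eta$.

By the third-order version of (9) and the Markov property, the left side of (c) equals
$$\mu_2\int e_1e_3\,\hat g_2(F)\,d\pi+O(n^{-1/3}).$$
Put $v=\mu_2\hat g_2(F)-e_2$. Then $\|v\|\le C\ell^{m_0/2}$ and $\|Pv\|\le C\eta$. Apply Lemma 3(b) to the smooth function $e_1e_3$, with exponent $k$ and $t=\ell^{-1/3}$. It gives
$$|\langle e_1e_3,v\rangle|\le Ct^k\|v\|+e^{C/t^2}\|Pv\|\le C\ell^{m_0/2-k/3}+Ce^{C\ell^{2/3}}\eta.$$
The last term is $O(n^{-1/3})$, and $k$ is arbitrary. ∎
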